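\documentclass[a4paper]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title[A short proof of the HJB theorem]{A short proof of the HJB theorem for regular value functions under discrete time partial observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
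\keywords{Stochastic optimal control, Partial observation, Bayesian updates, Flat derivative, HJB equation}
\subjclass[2020]{93E20, 49L20, 93E11}

\begin{document}

\begin{abstract}
Bayer, Djehiche, Rezvanova and Tempone describe the optimal control of a diffusion measured at finitely many times by Hamilton--Jacobi--Bellman (HJB) equations on probability measures, linked by Bayesian steps. We prove their theorem without a chain rule for flows of measures. With the time argument of the value function frozen, the definition of the flat derivative gives an expansion that is uniform in the control. Its infimum is the HJB equation, and the same expansion identifies the optimal controls. We assume well-posed dynamics, standard continuity and boundedness of the data, a product control set, and a regular value function whose flat derivative has jointly continuous spatial derivatives. The original proof also supposes that optimal controls exist. We cover that case, and show that a compact control set or a coercive running cost suffices instead. Examples show that the original statement, read literally, fails without conditions of this kind.
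\end{abstract}

\maketitle

\section{Introduction}

This work concerns the control of a diffusion that is seen only through noisy measurements at times $t_1<\dots<t_n$. The controller steers the diffusion and chooses the design of each measurement, and pays for both. The state of the problem is the conditional law $\mu_t$ of the diffusion. It solves a Fokker--Planck equation until the next measurement and is then replaced by a posterior.

The main theorem of Bayer, Djehiche, Rezvanova and Tempone \cite[Theorem~3.9]{BDRT} says that a regular value function $V(t,\mu)$ solves an HJB equation between measurements, that it satisfies a Bellman relation at each measurement, and that the minimizers in these equations yield an optimal control. Our purpose is to give a short and complete proof.

\subsection*{Literature review}

The proof in \cite{BDRT} rests on a chain rule for $t\mapsto V(t,\mu_t)$. Following Guo, Pham and Wei \cite{GPW}, that rule is sketched for cylindrical functions and extended by the Stone--Weierstrass theorem. It is then combined with dynamic programming twice: constant controls give one inequality, and an optimal control, supposed to exist, gives the other. The theorem is recalled, with the existence of minimizers as a standing assumption, in \cite[Theorem~2.8]{BBSTa}. That paper and \cite{BBSTb} develop a maximum principle and numerical methods for the model.

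The shortest proof of the chain rule known to us is the one used by Talbi, Touzi and Zhang \cite{TTZ} and explained in the introduction of \cite{FTT}. It partitions time, expresses each increment through the flat derivative, sums, and passes to the limit as the mesh vanishes.

Our ingredients have clear precedents. Identity \eqref{eq:exact} below is a single summand of that telescoping sum. Taking the infimum in a uniform short time expansion is the textbook argument of deterministic control \cite{BCD,FS}. Treating the control between two jumps as one decision is standard for piecewise deterministic processes \cite{Davis}. Choosing nearly optimal decisions from a countable open cover is a device found in \cite{BS,BT}, and \eqref{eq:loss} is a form of the classical martingale optimality principle.

\subsection*{Our contribution}

We observe that the theorem needs no chain rule. Between measurements, dynamic programming is deterministic and reads
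\[
V(s,\mu)-V(t,\mu)=\inf_\alpha\Big\{\int_s^t\ell(r,\mu_r,\alpha_r)\,\dd r+V(t,\mu_t)-V(t,\mu)\Big\},
\]
where $\ell$ is the running cost. On the left only time moves. On the right $V$ is evaluated at a single time, so the definition of the flat derivative applies directly. Dividing by $t-s$ gives both halves of the HJB equation at once. The argument uses no approximation of $V$, no partition of time, and no continuity or integrability of $\partial_tV$. It also shows that minimizing the Hamiltonian and the Bellman relation is necessary as well as sufficient for optimality.

The statement in \cite{BDRT} leaves its standing assumptions implicit, and read literally it is false (Appendix~\ref{app}). We prove it with the following conditions made explicit.
\begin{itemize}
\item The dynamics are well posed, with continuous coefficients bounded in the state variable. The costs are bounded below and the running cost is continuous.
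\item The control set is a product, and each path of the control of the diffusion stays in some compact set.
\item The value function is continuous up to the ends of each period between measurements. The first two spatial derivatives of its flat derivative are jointly continuous and locally uniformly bounded.
\item Optimal controls exist, as supposed in the original proof. Alternatively, the control set of the diffusion is compact, or the running cost is coercive.
\end{itemize}
The optimal feedback is evaluated along the path that it generates. As in \cite{BDRT}, the costs may be nonlinear in the measure, the diffusion matrix may be controlled and degenerate, and the control sets may be unbounded. The measurement model need only be Borel. To cover discontinuous measurement models we quote the Jankov--von Neumann theorem once, at an exchange of infimum and expectation that \cite{BDRT} makes without proof.

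\subsection*{Outline of this work}

Section~\ref{sec:example} shows the idea in a scalar computation. Section~\ref{sec:theory} contains the setting, the theorem and its proof. Appendix~\ref{app} gives the counterexamples and is not used in the proof.

\section{A motivating example}\label{sec:example}

Consider the period after the last measurement, with generator $\alpha\,\partial_x^2$ and $\alpha\in[0,1]$. Put $c_t=\ip{\mu_t}{\cos}$, so that $\dot c_t=-\alpha_tc_t$. Let the running cost be $\alpha_t^2c_t^2$ and the terminal cost $c_T^2$. By homogeneity, $V(t,\mu)=k(t)\ip{\mu}{\cos}^2$ with $0\le k\le1$. Factoring $c_t^2-c_s^2$ turns the formula of the introduction into
\[
\big(k(s)-k(t)\big)c_s^2=\inf_\alpha\int_s^t\big[\alpha_r^2c_r^2-k(t)(c_t+c_s)\,\alpha_rc_r\big]\,\dd r .
\]
Thus $k$ is Lipschitz, and as $t\downarrow s$ the integrand is $c_s^2(\alpha_r^2-2k(s)\alpha_r)+o(1)$, uniformly in the control. Hence $\dot k+\min_\alpha(\alpha^2-2k\alpha)=0$, which is the HJB equation. In general, the flat derivative takes the place of the factor $c_t+c_s$.

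\section{General theory}\label{sec:theory}

\subsection{Formulation of the problem}

Let $\cP$ be the Polish space of probability measures on $\R^d$ with the weak topology. Fix $0=t_0<t_1<\dots<t_n<t_{n+1}=T$. The $i$-th \emph{period} is the closed interval $I_i=[t_i,t_{i+1}^-]$. Its right endpoint stands for the instant just before the next measurement, and $t_{n+1}^-=T$.

Controls $u=(\alpha,\beta)$ take values in $U=A\times B$, where $A\subset\R^{k_1}$ and $B\subset\R^{k_2}$ are nonempty Borel sets. A \emph{plan} is a deterministic Borel function from a subinterval of a period into a compact subset of $A$. Under a plan $\alpha$, the state solves the Fokker--Planck equation
\begin{equation}\label{eq:FP}
\ip{\mu_t-\mu_s}{f}=\int_s^t\ip{\mu_r}{\cG(\alpha_r)f}\,\dd r,\qquad f\in C_b^2(\R^d),
\end{equation}
where $\cG(\alpha)f=b(\cdot,\alpha)\cdot\nabla f+\frac12a(\cdot,\alpha):\nabla^2f$. If the state at $t_i^-$ is $\mu$ and the design is $\beta\in B$, a random vector $Y_i^{\beta,\mu}$ is measured and the state becomes the posterior $K_\beta(\cdot;\mu,Y_i^{\beta,\mu})\mu$.

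A control started at time $s$ is \emph{admissible} if $\beta_i$ is a Borel function of the measurements made since the start and before $t_i$, if $\alpha_t$ is a Borel function of $t$ and of those made up to $t$, and if each path of $\alpha$ is a plan on each period. The cost and the value function are
\begin{gather*}
J(s,\mu;u)=\E\Big[\int_s^T\ell(r,\mu_r,\alpha_r)\,\dd r+\sum_{t_i>s}h(t_i,\mu_{t_i^-},\beta_i)+g(\mu_T)\Big],\\
V(s,\mu)=\inf_uJ(s,\mu;u),
\end{gather*}
where $\mu_s=\mu$. We allow $s=t_i^-$, and then the $i$-th measurement is included.

\begin{assumption}[Data]\label{ass:data}
The following conditions are in force throughout.
\begin{enumerate}
\item The coefficients $b,a$ are continuous, and
\[
w(\alpha)\coloneqq1+\sup_x\big(|b(x,\alpha)|+|a(x,\alpha)|\big)
\]
is bounded on compact subsets of $A$.
\item Equation \eqref{eq:FP} is well posed. That is, each plan and initial law give a unique solution, which is jointly continuous in time and the initial law, and Borel in any parameter on which the plan and the initial law depend in a Borel way.
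\item $Y_i^{\beta,\mu}$ is a Borel function of $(\beta,\mu,\Gamma_i)$, where $\Gamma_1,\dots,\Gamma_n$ are independent random variables. The posterior $K_\beta(\cdot;\mu,y)\mu\in\cP$ is Borel in $(\beta,\mu,y)$.
\item The cost $\ell$ is continuous, $h$ and $g$ are Borel, and all three are bounded below. Adding constants, we take them nonnegative.
\end{enumerate}
\end{assumption}

Boundedness in $x$ makes $\ip{\mu}{\cG(\alpha)f}$ meaningful for all $\mu\in\cP$ and $f\in C_b^2$. Linear growth is treated in Remark~\ref{rem:growth}.

\begin{definition}[Regularity]\label{def:regular}
We call $V$ \emph{regular} if, for each $i$, it is finite and continuous on $I_i\times\cP$ and has the following properties for $t_i\le t<t_{i+1}$. It is differentiable in $t$, from the right at $t_i$. It has a flat derivative $p(t,\mu)=\frac{\delta V}{\delta\mu}(t,\mu,\cdot)\in C_b^2(\R^d)$, which means that
\begin{equation}\label{eq:flat}
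V(t,\nu)-V(t,\mu)=\int_0^1\ip{\nu-\mu}{p(t,\mu+\lambda(\nu-\mu))}\,\dd\lambda,\qquad\mu,\nu\in\cP .
\end{equation}
Finally, $\nabla p$ and $\nabla^2p$ are jointly continuous in $(t,\mu,x)$ and bounded in $x$, locally uniformly in $(t,\mu)$.
\end{definition}

This is the hypothesis of \cite{BDRT}, namely differentiability in time and class $\mathcal S^{1,1}$ in the measure. We read it period by period, since $V$ jumps at the measurements, and we read continuity of the spatial derivatives jointly. Examples~\ref{ex:space} and~\ref{ex:time} show why the latter is needed.

\begin{assumption}[Large controls]\label{ass:large}
At least one of the following holds.
\begin{enumerate}
\item[(a)] An optimal control exists for every starting point $(s,\mu)$.
\item[(b)] $A$ is compact.
\item[(c)] For each $\kappa>0$ there is a compact $A_0\subset A$ such that $\ell(t,\mu,\alpha)\ge\kappa\,w(\alpha)$ for all $t$, $\mu$ and all $\alpha\in A\setminus A_0$.
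\end{enumerate}
\end{assumption}

The proof in \cite{BDRT} treats case (a). Example~\ref{ex:large} shows that the assumption cannot be omitted.

\subsection{Dynamic programming principle}

In this subsection we only use that $V$ is finite and continuous on each $I_i\times\cP$. Write
\[
R_i(\mu,\beta)\coloneqq h(t_i,\mu,\beta)+\E\big[V\big(t_i,K_\beta(\cdot;\mu,Y_i^{\beta,\mu})\mu\big)\big].
\]
This function is Borel by Tonelli's theorem.

Along an admissible control, let $M_t\ge0$ be the cost paid up to time $t$ plus $V(t,\mu_t)$. It starts at $V(s,\mu)$ and ends at the total cost. The \emph{loss} of a plan is the increment of $M$ while that plan runs. The \emph{loss} of the design $\beta_i$ is $R_i(\mu_{t_i^-},\beta_i)-V(t_i^-,\mu_{t_i^-})$. Since $\Gamma_i$ is independent of the past, this is the conditional mean of the jump of $M$ at $t_i$. Therefore
\begin{equation}\label{eq:loss}
J(s,\mu;u)=V(s,\mu)+\E[\text{sum of the losses}],
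\end{equation}
provided that the losses are all nonnegative or all bounded above by a constant.

\begin{lemma}[Dynamic programming]\label{lem:DPP}
For $s\le t$ in the same period, and for $i=1,\dots,n$,
\begin{align}
V(s,\mu)&=\inf_{\text{plans }\alpha}\Big\{\int_s^t\ell(r,\mu_r,\alpha_r)\,\dd r+V(t,\mu_t)\Big\},\label{eq:DPP}\\
V(t_i^-,\mu)&=\inf_{\beta\in B}R_i(\mu,\beta).\label{eq:jump}
\end{align}
\end{lemma}

\begin{proof}
Nothing is measured between $s$ and $t$. So a control started at $s$ is exactly a plan on $[s,t)$ followed by a control started at $t$. Minimizing over the latter and then over the former gives \eqref{eq:DPP}.

A control started at $t_i^-$ has a deterministic design $\beta_i$. Freezing the value of the $i$-th measurement turns it into a control started at $t_i$. By independence and Tonelli's theorem, its cost is at least $R_i(\mu,\beta_i)$. This proves ``$\ge$'' in \eqref{eq:jump}.

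For the converse, fix $\varepsilon>0$ and $\beta$ with $R_i(\mu,\beta)<\infty$, and take $\beta_i=\beta$. We choose the later plans and designs in chronological order, as Borel functions of the current state, so that each loses at most $\varepsilon$ almost surely. Then \eqref{eq:loss} gives $V(t_i^-,\mu)\le R_i(\mu,\beta)+2n\varepsilon$, as required.

For a fixed plan on $I_j$, the loss is continuous in the initial state. So the states at which it loses less than $\varepsilon$ form an open set. By \eqref{eq:DPP} these sets cover the separable metric space $\cP$. Take a countable subcover, and use the first plan whose set contains the current state.

Likewise, by the inequality already proved, the sets
\[
\{\nu:R_j(\nu,\beta')<V(t_j^-,\nu)+\varepsilon\},\qquad\beta'\in B,
\]
cover $\cP$. If $R_j$ is continuous in $\nu$, they are open and we choose in the same way. For merely Borel $R_j$ we use the Jankov--von Neumann theorem \cite[Proposition~7.49 and Lemma~7.27]{BS}: if a Borel set $S\subset\cP\times B$ projects onto $\cP$ and $Q$ is a probability measure on $\cP$, then some Borel $\zeta:\cP\to B$ satisfies $(\nu,\zeta(\nu))\in S$ for $Q$-almost every $\nu$. Here $S$ consists of the pairs $(\nu,\beta')$ satisfying the displayed inequality, and $Q$ is the law of $\mu_{t_j^-}$.
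\end{proof}

By the lemma, $M$ is nondecreasing within each period and all losses are nonnegative. Hence \eqref{eq:loss} shows that
\begin{equation}\label{eq:criterion}
\text{a control is optimal if and only if its losses vanish almost surely.}
\end{equation}

\subsection{The HJB equation}

The Hamiltonian is
\[
\cH(t,\mu,f)\coloneqq\inf_{\alpha\in A}\big\{\ip{\mu}{\cG(\alpha)f}+\ell(t,\mu,\alpha)\big\}.
\]
For regular $V$ we abbreviate
\[
L(t,\mu,\alpha)\coloneqq\ip{\mu}{\cG(\alpha)p(t,\mu)}+\ell(t,\mu,\alpha),\qquad H(t,\mu)\coloneqq\inf_{\alpha\in A}L(t,\mu,\alpha).
\]

\begin{theorem}[HJB equation]\label{thm:HJB}
Let Assumptions~\ref{ass:data} and~\ref{ass:large} hold, and let $V$ be regular. Then, for all $\mu\in\cP$,
\begin{subequations}\label{eq:HJB}
\begin{gather}
\partial_tV(t,\mu)+\cH\Big(t,\mu,\frac{\delta V}{\delta\mu}(t,\mu,\cdot)\Big)=0,\qquad t_i\le t<t_{i+1},\quad i=0,\dots,n,\label{eq:HJBa}\\
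V(t_i^-,\mu)=\inf_{\beta\in B}R_i(\mu,\beta),\qquad i=1,\dots,n,\label{eq:HJBb}\\
V(T,\mu)=g(\mu).\label{eq:HJBc}
\end{gather}
\end{subequations}
An admissible control is optimal if and only if, almost surely,
\begin{equation}\label{eq:argmin}
\alpha_t\in\argmin_AL(t,\mu_t,\cdot)\ \text{ for a.e.\ }t,\qquad
\beta_i\in\argmin_BR_i(\mu_{t_i^-},\cdot)\ \text{ for each }i .
\end{equation}
In particular, let $u^*(t,\mu)$ select such minimizers. Then $u_t^*=u^*(t,\mu_t^*)$ is optimal whenever it is admissible and generates the path $\mu^*$. If the minimizers are unique, every optimal control has this form, up to null sets.
\end{theorem}

The only calculus in the proof is the following expansion.

\begin{lemma}[One increment]\label{lem:increment}
Let $V$ be regular. Fix $s\in[t_i,t_{i+1})$, an initial state $\mu_s=\mu$ and a compact set $A_0\subset A$. Put
\[
\Delta_t(\alpha)\coloneqq\int_s^t\ell(r,\mu_r,\alpha_r)\,\dd r+V(t,\mu_t)-V(t,\mu).
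\]
Then, as $t\downarrow s$, uniformly over plans with values in $A_0$,
\[
\Delta_t(\alpha)=\int_s^tL(s,\mu,\alpha_r)\,\dd r+o(t-s).
\]
\end{lemma}

\begin{proof}
Let $\Lambda(r,\rho,t,\nu,\alpha)\coloneqq\ell(r,\rho,\alpha)+\ip{\rho}{\cG(\alpha)p(t,\nu)}$ and $\nu_\lambda\coloneqq\mu+\lambda(\mu_t-\mu)$. Apply \eqref{eq:flat}, and then \eqref{eq:FP} with the fixed test function $p(t,\nu_\lambda)$. For every plan this gives
\begin{equation}\label{eq:exact}
\Delta_t(\alpha)=\int_0^1\!\!\int_s^t\Lambda(r,\mu_r,t,\nu_\lambda,\alpha_r)\,\dd r\,\dd\lambda .
\end{equation}
The function $\Lambda$ is continuous. Indeed, along a convergent sequence of arguments, the functions $\cG(\alpha)p(t,\nu)$ converge boundedly and locally uniformly, and the measures $\rho$ converge weakly. Moreover, \eqref{eq:FP} gives
\begin{equation}\label{eq:close}
|\ip{\mu_r-\mu}{f}|\le C_f\int_s^tw(\alpha_{r'})\,\dd r',\qquad s\le r\le t,\quad f\in C_b^2 .
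\end{equation}
These test functions determine weak convergence. So $\mu_r$ and $\nu_\lambda$ tend to $\mu$ as $t\downarrow s$, uniformly in $r$, $\lambda$ and the plan. As $A_0$ is compact, the integrand of \eqref{eq:exact} is uniformly within $o(1)$ of $\Lambda(s,\mu,s,\mu,\alpha_r)=L(s,\mu,\alpha_r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:HJB}]
Equation \eqref{eq:HJBb} is \eqref{eq:jump}, and \eqref{eq:HJBc} holds by definition.

\emph{Equation \eqref{eq:HJBa} in cases \textup{(a)} and \textup{(b)}.} Fix $(s,\mu)$. The infimum in \eqref{eq:DPP} may be restricted to plans with values in a compact set $A_0$ that does not depend on $t$. In case (a), take a set containing the values of the first plan of an optimal control, along which $M$ is constant. In case (b), take $A$. By Lemma~\ref{lem:increment},
\[
V(s,\mu)-V(t,\mu)=\inf_\alpha\Delta_t(\alpha)=(t-s)\min_{A_0}L(s,\mu,\cdot)+o(t-s).
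\]
Thus $-\partial_tV(s,\mu)=\min_{A_0}L(s,\mu,\cdot)$. This remains true when any point of $A$ is added to $A_0$, so the minimum equals $H(s,\mu)$.

\emph{Optimal controls, given \eqref{eq:HJBa}.} By \eqref{eq:criterion} and \eqref{eq:jump}, it suffices to show that $M$ is constant along a plan exactly when $\alpha_r$ minimizes $L(r,\mu_r,\cdot)$ for almost every $r$. At every time $s$ before the end of the period, Lemma~\ref{lem:increment} and \eqref{eq:HJBa} give
\begin{equation}\label{eq:M}
M_t-M_s=\int_s^t\big[L(s,\mu_s,\alpha_r)-H(s,\mu_s)\big]\,\dd r+o(t-s),\qquad t\downarrow s .
\end{equation}
If $M$ is constant, this yields $L(s,\mu_s,\alpha_s)=H(s,\mu_s)$ at every Lebesgue point $s$ of $\alpha$.

Conversely, suppose that $\alpha_r$ is a minimizer for almost every $r$. The function $L$ is continuous, so $H$ is upper semicontinuous. Since the plan stays in a compact set, for such $r\downarrow s$ we have
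\[
L(s,\mu_s,\alpha_r)=L(r,\mu_r,\alpha_r)+o(1)=H(r,\mu_r)+o(1)\le H(s,\mu_s)+o(1).
\]
The nonnegative integrand in \eqref{eq:M} is therefore $o(1)$. So the continuous function $M$ has right derivative zero everywhere, and it is constant.

This completes the proof in cases (a) and (b), and hence in the case treated in \cite{BDRT}.

\emph{Equation \eqref{eq:HJBa} in case \textup{(c)}.} Put $q=\partial_tV(s,\mu)$. Constant plans in \eqref{eq:DPP} and Lemma~\ref{lem:increment} give $q+H(s,\mu)\ge0$. Suppose that the inequality is strict. Then there are $\eta>0$ and a neighborhood of $(s,\mu,s,\mu)$ on which
\[
q+\Lambda(\cdot,\alpha)\ge2\eta\,w(\alpha)\qquad\text{for all }\alpha\in A.
\]
Outside a compact set of controls this follows from (c), because $\Lambda\ge\ell-Cw$ locally and $w\ge1$. On that compact set it follows from the continuity of $\Lambda$ and the boundedness of $w$.

For small $\theta>0$, stop each plan on $[s,t_{i+1}^-]$ at the time $\tau\le s+\theta$ at which $\int_s^\tau w(\alpha_r)\,\dd r=\theta$. By \eqref{eq:close}, the arguments in \eqref{eq:exact} with $t=\tau$ lie in the above neighborhood, whatever the plan. Hence
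\[
M_\tau-M_s=\Delta_\tau(\alpha)+q(\tau-s)+o(\theta)\ge2\eta\theta+o(\theta),
\]
uniformly in the plan. As $M$ is nondecreasing, for a fixed small $\theta$ every plan loses at least $\eta\theta$. This contradicts \eqref{eq:DPP}.
\end{proof}

\begin{remark}[Verification]
Let $W$ be any regular solution of \eqref{eq:HJB} that is bounded below, and define $L$, $H$, $R_i$ and $M$ from $W$. Lemma~\ref{lem:increment} uses only regularity, so \eqref{eq:M} still holds. Thus $M$ is continuous with nonnegative lower right derivative, and all losses are nonnegative. They vanish under \eqref{eq:argmin}, by the argument above. By \eqref{eq:loss}, $W\le V$, and any admissible control satisfying \eqref{eq:argmin} is optimal with cost $W(s,\mu)$. This gives the verification theorem \cite[Theorem~3.10]{BDRT} whenever its feedback generates an admissible control.
\end{remark}

\begin{remark}[Linear growth]\label{rem:growth}
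The proof also works on the Wasserstein space $\cP_2$. In the definition of $w$, divide $|b|$ by $1+|x|$ and $|a|$ by $1+|x|^2$. Replace $C_b^2$ by the $C^2$ functions with bounded Hessian, and in Definition~\ref{def:regular} bound $|\nabla p|/(1+|x|)$ instead of $|\nabla p|$. Then $\Lambda$ is continuous by uniform integrability, and $\Lambda\ge\ell-Cw$ locally. Gronwall's inequality bounds the second moments, so \eqref{eq:close} holds, also for $f=|x|^2$, as long as the integral of $w$ is at most $1$. Nothing else changes. The Ornstein--Uhlenbeck data of \cite[Section~4]{BDRT} meet these growth conditions and fall under case (c). Regularity of $V$ remains a hypothesis.
\end{remark}

\appendix

\section{Details on the assumptions}\label{app}

The class $\mathcal S^{1,1}$ of \cite{BDRT} literally asks that the flat derivative be continuous in $(\mu,x)$ and of class $C^2$ in $x$, with bounded derivatives. In each example below, $V$ is differentiable in time and belongs to this class at every time, yet a conclusion of \cite[Theorem~3.9]{BDRT} fails. We take $d=1$ and work on a single period $[0,T]$. Put $\phi(x)=x^2/(1+x^2)$.

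\begin{example}[Joint continuity in the measure]\label{ex:space}
Let $\cG=\partial_x^2$, with no control. For $\mu\ne\delta_0$ put
\[
m=\ip{\mu}{\phi},\qquad v=\frac1{1-\log m},\qquad f_v(x)=v\,\phi(x/\sqrt v),\qquad g(\mu)=\ip{\mu}{f_v},
\]
and let $g(\delta_0)=0$. We have $\dd v/\dd m=v^2/m$ and $0\le\partial_vf_v\le\phi/v$. So the flat derivative of $g$ is $p(\mu)=f_v+c\,\phi$ with $0\le c\le v$. As $\mu\to\delta_0$, both $g$ and $\|p\|_\infty$ tend to $0$. Hence $g$ belongs to the literal class, with $p(\delta_0)=0$.

Let $\psi(\mu)=\ip{\mu}{p(\mu)''}$ for $\mu\ne\delta_0$. Since $|\phi''-2|\le C\phi$ and $\ip{\mu}{\phi(\cdot/\sqrt v)}\le m/v\to0$, the function $\psi$ extends continuously with $\psi(\delta_0)=2$. The heat flow avoids $\delta_0$ after its initial time, and there ordinary calculus gives $\frac{\dd}{\dd t}g(\mu_t)=\psi(\mu_t)$. With $\ell=-\psi$ we obtain $V(t,\cdot)=g$. At $\delta_0$, the left side of \eqref{eq:HJBa} equals $-2$.
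\end{example}

\begin{example}[Joint continuity in time]\label{ex:time}
Again let $\cG=\partial_x^2$. The quantity $y=e^t\ip{\mu}{\cos}-1$ is constant along the flow. Take a smooth $\chi$ with $\chi(z)=0$ for $z\le0$ and $\chi(z)=z-1$ for $z\ge2$. With $z=y/t^2$, put
\[
W(t,\mu)=t^2\chi(z),\qquad\ell(t,\mu)=2t\big(z\chi'(z)-\chi(z)\big),\qquad g=W(T,\cdot).
\]
Both $W$ and $\ell$ extend continuously by $0$ at $t=0$. Along the flow $\frac{\dd}{\dd t}W=-\ell$, so $V=W$. For small $t$, $V(t,\mu)$ equals $0$ if $\ip{\mu}{\cos}<1$, and $e^t-1-t^2$ otherwise. At $(0,\delta_0)$, the left side of \eqref{eq:HJBa} equals $1$.
\end{example}

\begin{example}[Large controls]\label{ex:large}
Let $A=\R$, $\cG(\alpha)=\alpha\,\partial_x$, $\ell=\ip{\mu}{e^{-x^2}}$ and $g=0$. Constant controls $\alpha\to\infty$ show that $V=0$. The left side of \eqref{eq:HJBa} equals $\ell>0$.
\end{example}

\begin{example}[Product control set]
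In \cite{BDRT}, $\beta_t$ is constant between measurements and $(\alpha_t,\beta_t)\in U$. For $U=\{(1,1),(-1,-1)\}$ this forces $\alpha$ to be constant too. Take $T=3$, $\cG=0$, $\ell=(t-1)\alpha$ and $g=0$. Then $V=-\int_t^3(r-1)\,\dd r$. The left side of \eqref{eq:HJBa} equals $t-1-|t-1|$, which is negative for $t<1$.
\end{example}

\begin{example}[The path in the feedback]
Let $A=\{0,1\}$, $\cG(\alpha)=\alpha\,\partial_x$, $\ell=\alpha\ip{\mu}{\phi}$ and $g=0$. Then $V=0$, and $\mu_t^*=\delta_0$ is an optimal path. Both controls minimize $L(t,\delta_0,\cdot)$, so we may select $u^*(t,\delta_0)=1$. The control $u^*(t,\mu_t^*)=1$ does not generate $\mu^*$, and its cost is positive.
\end{example}

\end{document}
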